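# The Pareto Regret Frontier under Known Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with two experts can lower its regret to one of them by accepting more regret to the other. Koolen determined this trade-off under immediate feedback, and showed that it converges to a Gaussian curve. We ask how far his result extends when outcomes arrive late, according to an arbitrary delay pattern that is known in advance.

For every such pattern we determine the whole frontier within a factor of 4. Along any sequence of patterns, the rescaled frontier converges to Koolen's curve if and only if the largest number of simultaneously pending outcomes is negligible compared to the minimax regret. The scale of the curve then lies between $\sqrt{2/\pi}$ and $1$ times the value of an explicit concave program, and neither constant can be improved. On some patterns the minimax regret is of order $\sqrt T$, while bounds in terms of total delay give $T^{2/3}$ even with skipping.

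## 1 Introduction

In prediction with expert advice, the *regret* to an expert is the amount by which the learner's cumulative loss exceeds that expert's. With two experts, a guarantee is a pair $\langle r_0,r_1\rangle$ of regret budgets. Koolen [1] found all pairs that can be guaranteed over $T$ rounds. He showed that, after division by $\sqrt T$, the optimal pairs approach the curve

$$\big\langle \mathbb E(G-z)_+,\ \mathbb E(G+z)_+\big\rangle,\qquad z\in\mathbb R, \tag{1}$$

where $G$ is standard normal. Its thin tails make it cheap to favour one expert.

This curve is optimal in its setting, so any improvement has to come from weakening the assumptions. One assumption is that each outcome is seen before the next decision is due. A constant delay $d$ is harmless: the interleaving argument of Weinberger and Ordentlich [2] gives the same curve at scale $\sqrt{(d+1)T}$. When the delays $d_t$ vary, the usual regret bounds suggest the scale

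$$\sqrt{T+\textstyle\sum_t d_t}. \tag{2}$$

Is this the right scale? Does the shape (1) survive? If it does not, what takes its place?

### 1.1 This paper

We answer these questions for every delay pattern known to the learner in advance. Our lower bounds therefore also hold for learners without this knowledge. The answers are governed by

$$\Lambda(u):=\max_{0=c_0\le c_1\le\dots\le c_T\le1}\ \sum_{t=1}^T\min\Big\{1,\ u\sqrt{c_{t+d_t}-c_{t-1}}\Big\},\qquad \sigma:=\Lambda(1). \tag{3}$$

We first show that $\Lambda$ determines the frontier within a factor of 4, and we give an explicit strategy. In particular, the minimax regret is of order $\sigma$, which can be polynomially smaller than (2).

We then find the exact reach of Koolen's curve. It is the limiting shape if and only if the largest backlog of pending outcomes is $o(\sigma)$. In that case its scale lies between $\sqrt{2/\pi}\,\sigma$ and $\sigma$, and every ratio in this range occurs in the limit. Finally, we determine the frontier for any number of experts within a factor of 32.

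### 1.2 Related work

Two strands of research meet here. The first concerns unequal guarantees under immediate feedback. Even-Dar, Kearns, Mansour and Wortman [3] and Kapralov and Panigrahy [4] obtained very small regret to one baseline. Exact trade-offs are due to Koolen [1] for a fixed horizon and to Andoni and Panigrahy [5] under discounting.

The second concerns equal guarantees under delay. Joulani, György and Szepesvári [6] extended interleaving to variable delays, obtaining regret of order $\sqrt{\omega T}$ for backlog $\omega$. Quanrud and Khashabi [7] proved (2). In work on bandits, Thune, Cesa-Bianchi and Seldin [8] and Zimmert and Seldin [9] refined it by skipping rounds. For two actions the refined bound has order

$$\min_{S}\Big(|S|+\sqrt{T+\textstyle\sum_{t\notin S}d_t}\Big). \tag{4}$$

Masoudian, Zimmert and Seldin [10] matched this for non-increasing delays. Unlike our strategy, those of [6, 7, 9] need no advance knowledge of the delays. In finance, Dolinsky and Zouari [11] studied scaling limits of hedging prices under constant delay.

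We borrow several tools. Passing to stochastic adversaries is standard [12], and the dual form of (1) appears in the work of Mertens and Zamir [13]. The program (3) optimises over Stanley's chain polytope [14]. Our upper bound applies the level-one inequality (see Talagrand [15]) along chains. Our strategy covers the rounds fractionally, as Janson [16] does for dependent sums, and runs a relative of the algorithms of [3, 17] on each chain.

## 2 Setup

In round $t\in\{1,\dots,T\}$ the learner puts weight $p_t\in[0,1]$ on expert 1 and the rest on expert 0. The *outcome* $y_t\in[-1,1]$ is the loss of expert 0 minus that of expert 1. The regret to expert $k\in\{0,1\}$ is

$$R^k:=\sum_{t=1}^T(k-p_t)\,y_t .$$

The absolute loss game of [1] is the case $y_t\in\{-1,1\}$.

A *pattern* is a list of integers $0\le d_t\le T-t$. Outcome $y_t$ is revealed at the end of round $t+d_t$. We write $s\prec t$ if $s+d_s<t$. This is a strict partial order, and a *strategy* chooses $p_t$ as a measurable function of $(y_s)_{s\prec t}$.

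A *chain* is a set of pairwise comparable rounds, and an *antichain* is a set of pairwise incomparable rounds. The *backlog* $\omega$ is the largest size of an antichain. Equivalently, it is the largest number of outcomes pending at once.

**Definition 1.** A pair $\langle r_0,r_1\rangle$ is *realisable* if some strategy ensures $R^0\le r_0$ and $R^1\le r_1$ on all outcome sequences. The *profile* of the pattern is

$$h(w):=\inf\{(1-w)r_0+wr_1:\ \langle r_0,r_1\rangle\text{ realisable}\},\qquad w\in[0,1].$$

The same minimisation over the curve (1) gives $I(w):=\varphi(\Phi^{-1}(w))$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. We write $u_w:=\sqrt{2\ln(1/w)}$, so that $I(w)\sim wu_w$ as $w\to0$.

Any subset $S$ of the rounds is again a pattern under the induced order. We mark its quantities with a subscript $S$. Any finite family of half-open intervals also defines a pattern: list the intervals by left endpoint, longest first in case of ties, and let $s\prec t$ when interval $s$ lies entirely to the left of interval $t$.

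## 3 The trade-off profile of a delay pattern

In this section we bound the profile from both sides. We begin with three lemmas. The first says that the profile determines the frontier.

**Lemma 2.** *The realisable pairs are the same for outcomes in $\{-1,1\}$ and in $[-1,1]$. They are the pairs satisfying $(1-w)r_0+wr_1\ge h(w)$ for all $w$. The function $h$ is concave, $h(w)=h(1-w)$, $h(0)=0$, and $h(1/2)$ is the minimax regret.*

*Proof.* Given a strategy for signs, round the outcomes independently to signs with the same means, and play the expected weight. Since $p_t$ does not depend on $y_t$, the resulting regrets are expectations of the original ones.

For signs, a strategy is a finite vector subject to linear constraints. So the realisable set is an upward closed polyhedron, and it is the intersection of its supporting half-planes. It is symmetric, lies in the non-negative quadrant, and contains $\langle0,T\rangle$. The remaining claims follow. $\square$

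Call a random sequence $y\in[-1,1]^T$ *fair* if $\mathbb E[y_t\mid (y_s)_{s\prec t}]=0$ for all $t$, and write $Y:=\sum_ty_t$. Fairness is preserved by restriction to a subset and by padding with zeros. The adversary needs no other sequences.

**Lemma 3.** *$h(w)$ is the maximum of $\mathbb E[JY]$ over all fair $y$ and all jointly distributed $J\in\{0,1\}$ with $\mathbb P(J=1)=w$.*

*Proof.* If $y$ is fair then $\mathbb E[p_ty_t]=0$. Hence every realisable pair satisfies $\mathbb E[JY]=\mathbb E R^J\le(1-w)r_0+wr_1$.

Conversely, apply the minimax theorem to the game with signs. It gives a law of $(y,J)$ with $\mathbb P(J=1)=w$ and

$$h(w)=\min_p\mathbb E R^J=\sum_t\mathbb E\big[Jy_t-(\mu_t)_+\big].$$

Here $\mu_t:=\mathbb E[y_t\mid\mathcal F_t]$, and $\mathcal F_t$ is generated by $(y_s)_{s\prec t}$. Put $y'_t:=(y_t-\mu_t)/(1+|\mu_t|)\in[-1,1]$. By transitivity, $y'_s$ is $\mathcal F_t$-measurable for $s\prec t$, so $y'$ is fair.

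Fix $t$ and condition on $\mathcal F_t$. Write $\mu=\mu_t$, $a=\mathbb E J$ and

$$\gamma=\mathbb E[J(y_t-\mu)]=\mathbb E[(1-J)(\mu-y_t)].$$

The two expressions give $\gamma\le a(1-\mu)$ and $\gamma\le(1-a)(1+\mu)$. Using the first if $\mu<0$ and the second otherwise, we get

$$\mathbb E[Jy_t]-\mu_+=\gamma-(1-a)\mu_+-a(-\mu)_+\le\gamma-\frac{\gamma|\mu|}{1+|\mu|}=\mathbb E[Jy'_t].$$

Take expectations and sum over $t$. $\square$

Let $\mathcal X$ be the set of $x\in[0,1]^T$ with $\sum_{t\in C}x_t\le1$ for every chain $C$. Call a sequence $c$ as in (3) a *clock*. It assigns to round $t$ the interval $\Delta_t:=(c_{t-1},c_{t+d_t}]$. These two objects describe the same program.

**Lemma 4.** *The interval lengths of any clock form a vector in $\mathcal X$, and every $x\in\mathcal X$ is dominated by such a vector. Hence $\Lambda(u)=\max_{x\in\mathcal X}\sum_t\min\{1,u\sqrt{x_t}\}$ and $\sigma=\max_{x\in\mathcal X}\sum_t\sqrt{x_t}$.*

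*Proof.* If $s\prec t$ then $\Delta_s$ lies to the left of $\Delta_t$, which gives the first claim. Given $x$, let $c_j$ be the largest $x$-weight of a chain whose outcomes are all revealed by the end of round $j$. Appending $t$ to a chain attaining $c_{t-1}$ shows that $c_{t+d_t}\ge c_{t-1}+x_t$. $\square$

Our first theorem applies to every pattern and every degree of favouritism.

**Theorem 5.** *For every pattern and $0<w\le1/2$,*

$$\tfrac14\,w\,\Lambda(u_w)\ \le\ h(w)\ \le\ w\,\Lambda(u_w).$$

*The upper bound holds for all $0<w<1$.*

*Proof.* Write $u=u_w$. For the upper bound, take $(y,J)$ as in Lemma 3 and let $m_t:=(\mathbb E[y_t\mid J=1])_+\le1$. Fix a chain $C$ and put $V:=\sum_{t\in C}m_t^2$. Along $C$ the outcomes are martingale differences. Jensen's inequality and Hoeffding's lemma give

$$we^{V}\le\mathbb E\exp\Big(\sum_{t\in C}m_ty_t\Big)\le e^{V/2}.$$

So $V\le u^2$ on every chain, that is, $(m_t^2/u^2)_t\in\mathcal X$. Therefore $\mathbb E[JY]\le w\sum_tm_t\le w\Lambda(u)$.

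For the lower bound, take a clock attaining $\Lambda(u)$, with interval lengths $x_t$. Let $B$ be a Brownian motion on $[0,1]$. Let $y_t$ be the sign of its increment over $\Delta_t$, with $y_t=0$ if $x_t=0$. Independence of increments makes $y$ fair. Let $J$ indicate the event $B_1>q$, where $q\ge0$ is chosen to give it probability $w$.

The function $\Psi:=2\Phi-1$ is increasing and concave on $[0,\infty)$, and vanishes at $0$. Given $B_1=g>0$, the increment over $\Delta_t$ is normal with mean $x_tg$ and variance $x_t(1-x_t)$. Hence

$$\mathbb E[y_t\mid B_1=g]\ \ge\ \Psi(g\sqrt{x_t})\ \ge\ \min\{1,u\sqrt{x_t}\}\,\Psi(g/u).$$

It remains to show that $\mathbb E[\Psi(B_1/u)\mid B_1>q]\ge1/4$.

By Jensen's inequality, $w=\frac12e^{-q^2/2}\,\mathbb Ee^{-q|G|}\ge\frac12e^{-q^2/2-0.8q}$. Thus

$$u^2\le q^2+1.6q+1.39\le2.04\,(q^2+1).$$

Given $B_1>q$, the variable $B_1^2-q^2$ has density proportional to $e^{-v/2}/\sqrt{v+q^2}$. Its ratio to the density of $G^2$ is non-decreasing, so $B_1^2$ stochastically dominates $q^2+G^2$. Consequently $B_1/u$ dominates $0.7\min\{1,|G|\}$. The required expectation is therefore at least $\Psi(0.7)\cdot\mathbb E\min\{1,|G|\}>0.51\cdot0.63>1/4$. $\square$

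Since $\Lambda(u)\le u\sigma$, the theorem gives $\sigma/8\le h(1/2)\le\sigma$. Taking $J$ to indicate $Y\ge z$, and then $Y\le-z$, it also shows that every fair sequence satisfies

$$\mathbb P(|Y|\ge z)\le2e^{-z^2/(2\sigma^2)}\qquad(z>0). \tag{5}$$

### 3.1 A strategy from chains

Fix $u>0$. By Lemma 4, $\Lambda(u)$ is the maximum of $\sum_tm_t$ subject to $m_t\le1$ for all $t$ and $\frac12\sum_{t\in C}m_t^2\le\frac12u^2$ for all chains $C$. This convex program is strictly feasible. Let $m$ be optimal and let $\beta_C\ge0$ be the Lagrange multipliers of the chain constraints. Put $b_t:=\sum_{C\ni t}\beta_C$ and $\beta:=\sum_C\beta_C$. The optimality conditions give $m_t>0$ and

$$b_tm_t\le1,\qquad(1-b_tm_t)(1-m_t)=0,\qquad\beta u^2=\sum_tb_tm_t^2. \tag{6}$$

The strategy keeps a number $v_C$ for each chain with $\beta_C>0$, initially $w:=e^{-u^2/2}$. When the outcome of a round $t\in C$ arrives, it multiplies $v_C$ by $e^{m_ty_t}/\cosh m_t$. It plays

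$$p_t:=\tanh(m_t)\sum_{C\ni t}\beta_C\frac{v_C}{1+v_C},$$

which lies in $[0,1]$ by (6). When round $t$ is played, all earlier outcomes on every chain through $t$ have arrived.

**Theorem 6.** *This strategy realises $\langle\varepsilon,\ \Lambda(u)+\varepsilon\rangle$ with $\varepsilon=e^{-u^2/2}\Lambda(u)/u^2$. Conversely, every realisable pair with $0<r_0\le r_1$ satisfies*

$$r_1\ \ge\ \tfrac18\,\Lambda\Big(\sqrt{2\ln(1+r_1/r_0)}\Big).$$

*Proof.* By convexity, $e^{my}/\cosh m\le1+y\tanh m$ for $|y|\le1$. So the update for round $t$ raises $\ln(1+v_C)$ by at most $y_t\tanh(m_t)\,v_C/(1+v_C)$. In terms of the final values $v_C$, this gives

$$\sum_tp_ty_t\ge\sum_C\beta_C\ln(1+v_C)-\beta w.$$

Thus $R^0\le\beta w$, and $\beta w\le\varepsilon$ by (6). Since $\ln\cosh m\le m^2/2$, we also have $\ln v_C\ge\sum_{t\in C}m_ty_t-u^2$. Using (6) again,

$$R^1\le\sum_t(1-b_tm_t)+\beta u^2+\beta w=\sum_tm_t+\beta w\le\Lambda(u)+\varepsilon .$$

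For the converse, apply Theorem 5 at $w=r_0/(r_0+r_1)$, where $(1-w)r_0+wr_1=2wr_1$. $\square$

### 3.2 Two examples

Build a pattern from layers, where layer $j$ consists of $a_j$ copies of the partition of $(0,1]$ into $n_j$ equal intervals. The interval lengths form a point of $\mathcal X$. Each copy is a chain, on which equal lengths are optimal by concavity. Hence

$$\Lambda(u)=\sum_ja_j\min\{n_j,\ u\sqrt{n_j}\}.$$

*Total delay gives the wrong scale.* Take $m$ copies of the partition into $m$ intervals, and one copy of the partition into $m^3$ intervals. Then $T=m^3+m^2$ and $\sigma=2m^{3/2}$, so the minimax regret is $\Theta(\sqrt T)$. However, $\omega=m+1$, and $m^2$ rounds have delay at least $m^2$. Thus (2), (4) and $\sqrt{\omega T}$ are all $\Omega(T^{2/3})$.

*The tails need not be Gaussian.* Fix $0<\alpha<1$. For $0\le j\le n$ take $n_j=4^j$ and $a_j=\lceil4^n2^{(\alpha-2)j}\rceil$. Summing two geometric series gives $\Lambda(u)=\Theta(\sigma u^\alpha)$ for $1\le u\le2^n$, with constants depending only on $\alpha$. So $h(w)=\Theta(\sigma wu_w^\alpha)$ whenever $w\le1/2$ and $u_w\le 2^n$, whereas the curve (1) corresponds to $\alpha=1$.

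## 4 The asymptotic trade-off profile

In this section we decide when the shape (1) emerges. Limits are taken along an arbitrary sequence of patterns, whose index we suppress. The scale of the curve will be

$$\tau:=\sup_{y\text{ fair}}\sqrt{\mathbb EY^2},$$

which is always close to $\sigma$.

**Lemma 7.** *$\sqrt{2/\pi}\,\sigma\le\tau\le\sigma$.*

*Proof.* Use the Brownian signs from Theorem 5 with a clock attaining $\sigma$. They satisfy $\mathbb E[YB_1]=\sqrt{2/\pi}\sum_t\sqrt{x_t}$, and Cauchy–Schwarz gives the lower bound.

For any fair $y$ with $\|Y\|_2>0$, put $a_t:=\mathbb E[y_tY]/\|Y\|_2$. Along a chain the $y_t$ are orthogonal with norm at most 1, so $(a_t^2)_t\in\mathcal X$ by Bessel's inequality. Hence $\|Y\|_2=\sum_ta_t\le\sigma$. $\square$

Fix a clock attaining $\sigma$, with interval lengths $x_t$. Define a probability distribution on rounds by $\nu(S):=\sum_{t\in S}\sqrt{x_t}/\sigma$. This clock tells us where to cut the pattern.

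**Lemma 8.**

*(a) Every set $S$ of rounds satisfies $\sigma_S^2\le\sigma^2\nu(S)$.*

*(b) An antichain on which $x_t\le\varepsilon$ has at most $\sigma\sqrt\varepsilon$ elements.*

*(c) For every integer $N\ge1$, the rounds can be split into a remainder $Z$ and possibly empty blocks $S_0,\dots,S_N$ such that*

$$\sigma_{S_i}\le\sigma/\sqrt N,\qquad\sigma_Z^2\le\sqrt N\,\omega\sigma,$$

*and $s\prec t$ whenever $s$ lies in an earlier block than $t$.*

*Proof.* All $x_t$ are positive, since otherwise a small step towards $(1/T,\dots,1/T)$ would increase $\sum_t\sqrt{x_t}$. First-order optimality gives

$$\sum_t x'_t/\sqrt{x_t}\le\sigma\qquad\text{for all }x'\in\mathcal X. \tag{7}$$

By Cauchy–Schwarz and (7), $(\sum_{t\in S}\sqrt{x'_t})^2\le\sigma\sum_{t\in S}\sqrt{x_t}$, which proves (a). For (b), let $x'$ be the indicator of the antichain.

For (c), cut $(0,1]$ at the points $(i+U)/N$ for $0\le i<N$, with $U$ uniform on $(0,1)$. Put $t$ in $Z$ if $\Delta_t$ contains a cut, and group the other rounds by cell. If a cut separates $\Delta_s$ on the left from $\Delta_t$ on the right, then $c_{s+d_s}<c_{t-1}$, so $s\prec t$.

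The vector equal to $Nx_t$ on one block and zero elsewhere lies in $\mathcal X$. So (7) gives $\nu(S_i)\le1/N$, and (a) bounds $\sigma_{S_i}$.

Round $t$ is cut with probability at most $\min\{1,Nx_t\}\le\sqrt{Nx_t}$. Intervals that share a point form an antichain, so $\sum_tx_t\le\omega$. Hence $\mathbb E\,\nu(Z)\le\sqrt N\omega/\sigma$. Fix a value of $U$ for which $\nu(Z)$ meets this bound, and apply (a). $\square$

Our second main theorem is an analogue of the Lindeberg–Feller theorem for the regret frontier.

**Theorem 9.** *For any sequence of patterns, the following are equivalent.*

1. *$\omega/\sigma\to0$.*
2. *$h(w)/\tau\to I(w)$ for every $w\in(0,1)$.*
3. *There are scales $\kappa>0$ such that $h(w)/\kappa\to I(w)$ for every $w\in(0,1)$.*

*Proof.* We will use the following fact. For a given law of $Y$, the largest value of $\mathbb E[JY]$ with $\mathbb P(J=1)=w$ is the integral of the quantile function of $Y$ over $(1-w,1)$. This integral is continuous under convergence in distribution with bounded second moments.

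*1 implies 2.* Apply Lemma 8(c) with $N\to\infty$ and $\sqrt N\omega=o(\sigma)$. Then $\sigma_Z=o(\sigma)$. Deleting $Z$ changes $\tau$ by at most $\sigma_Z$ (Lemma 7), and $h(w)$ by at most $wu_w\sigma_Z$ (Lemma 3 and Theorem 5). So we may delete it.

Let $y$ be fair with block sums $Y_i$, and write $\tau_i:=\tau_{S_i}\le\sigma/\sqrt N$. Conditionally on the earlier blocks, block $i$ is still fair. So $Y_i$ has conditional mean zero and conditional variance at most $\tau_i^2$. It also obeys (5) conditionally, with $\sigma/\sqrt N$ in place of $\sigma$. Its conditional third absolute moment is therefore $O(\sigma^3N^{-3/2})$.

In the other direction, choosing independent fair blocks with $\mathbb EY_i^2\ge(1-1/N)\tau_i^2$ gives a fair sequence. Call its sum $Y^*$. Together these observations show that $\sum_i\tau_i^2\sim\tau^2$. By Lyapunov's central limit theorem, $Y^*/\tau$ converges in distribution to $G$. Lemma 3 then gives $\liminf h(w)/\tau\ge I(w)$.

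For the upper bound, let $F$ be convex with bounded third derivative. In $\mathbb EF(Y/\tau)$, replace the $Y_i$ one at a time, last to first, by independent centred normals with variances $\tau_i^2$. Expand each replacement by Taylor's theorem. The first-order terms vanish. The second-order terms can only grow, because $F''\ge0$. Each remainder is $O(N^{-3/2})$. So, uniformly over fair sequences,

$$\mathbb EF(Y/\tau)\le\mathbb EF(G)+o(1).$$

Such functions approximate $(\cdot-z)_+$ uniformly. With $z=\Phi^{-1}(1-w)$ we obtain

$$\mathbb E[JY]/\tau\le wz+\mathbb E(Y/\tau-z)_+\le wz+\mathbb E(G-z)_++o(1)=I(w)+o(1).$$

*2 implies 3.* Take $\kappa=\tau$.

*3 implies 1.* Suppose that 1 fails. We show that the tail and the centre of the frontier then demand different scales.

We have $\omega\le\sigma$ by Lemma 8(b), and $\sigma/8\le h(1/2)\le\sigma$. So along a subsequence, $\omega/\sigma\to a>0$ and $h/\sigma\to sI$ with $0<s<\infty$. Along a further subsequence, the law of $x_t$ for $t\sim\nu$ converges weakly to a law $\nu_\infty$ on $[0,1]$.

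Choose $\eta\to0$ slowly enough that the set $L:=\{t:x_t<\eta\}$ has $\liminf\nu(L)\ge\nu_\infty(\{0\})$. Then for each fixed $\varepsilon>0$,

$$\limsup\nu\{t:\eta\le x_t\le\varepsilon\}\le\nu_\infty((0,\varepsilon]).$$

Lemma 8(b) gives $\omega_L=o(\sigma)$. Pass to a subsequence with $\tau_L/\sigma\to s_0$. Then $h_L/\sigma\to s_0I$. This follows from the first implication if $s_0>0$, and from $h_L\le\tau_L$ if $s_0=0$.

For the tail, split the rounds into $L$, the rounds with $\eta\le x_t\le\varepsilon$, and the remaining rounds, of which there are at most $\sigma/\sqrt\varepsilon$. Lemma 3, Theorem 5 and Lemma 8(a) give

$$sI(w)\le s_0I(w)+wu_w\sqrt{\nu_\infty((0,\varepsilon])}+w/\sqrt\varepsilon .$$

Divide by $I(w)$, let $w\to0$, and then let $\varepsilon\to0$. We obtain $s\le s_0$. In particular $s_0>0$.

For the centre, take the fair sequence on $L$ from the first implication, padded with zeros. Its sum divided by $\sigma$ converges in distribution to $s_0G$. Let $A$ be an antichain of size $\omega$. Overwrite all outcomes in $A$ with a single independent uniform sign $\zeta$. The result is fair, because no round of $A$ precedes another.

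Since $|A\cap L|\le\omega_L=o(\sigma)$, the new sum divided by $\sigma$ converges in distribution to the symmetric variable $s_0G+a\zeta$. Hence

$$sI(1/2)\ge\mathbb E(s_0G+a\zeta)_+>\mathbb E(s_0G)_+=s_0I(1/2).$$

This contradicts $s\le s_0$. $\square$

### 4.1 Constant regret to a favourite

Theorem 9 concerns fixed $w$, whereas constant regret to one expert lies far out in the tail. A slightly smaller backlog gives the sharp constant there too.

**Theorem 10.** *If $w\to0$ and $u_w\omega=o(\sigma)$, then $h(w)\sim\tau I(w)$. Consequently, if $\sigma\to\infty$ and $\omega\sqrt{\ln\sigma}=o(\sigma)$, then the least $r_1$ for which $\langle1,r_1\rangle$ is realisable is $(1+o(1))\,\tau\sqrt{2\ln\tau}$.*

*Proof.* Write $u=u_w$. Use the blocks of the previous proof, now with $u=o(\sqrt N)$ and $\sqrt N\omega=o(\sigma)$. Deleting $Z$ changes $h(w)$ by $o(wu\sigma)$. Fix $\theta\in\mathbb R$ and put $\lambda=\theta u/\tau$. Taylor expansion and the conditional tail bound give

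$$\ln\mathbb E[e^{\lambda Y_i}\mid\text{earlier blocks}]=\tfrac12\lambda^2\,\mathbb E[Y_i^2\mid\text{earlier blocks}]+O(u^3N^{-3/2}).$$

So $\ln\mathbb Ee^{\lambda Y}\le\theta^2u^2/2+o(u^2)$ uniformly over fair sequences, with asymptotic equality for $Y^*$.

Take $\theta=1$. Jensen's inequality gives $w\exp(\lambda\,\mathbb E[Y\mid J=1])\le\mathbb Ee^{\lambda Y}$, and hence $h(w)\le(1+o(1))\tau wu$.

For the lower bound we use the Gärtner–Ellis theorem [18, Theorem 2.3.6]. It says that if $u\to\infty$ and $u^{-2}\ln\mathbb Ee^{\theta u^2X}\to\theta^2/2$ for all $\theta$, then $\liminf u^{-2}\ln\mathbb P(X>a)\ge-a^2/2$ for $a>0$. Take $X=Y^*/(\tau u)$ and any $0<a<1$. Eventually the event $X>a$ has probability greater than $w$. Placing $\{J=1\}$ inside it gives $h(w)\ge a\tau wu$. This proves the first claim.

By Lemma 2, the least $r_1$ is $\sup_{w>0}(h(w)-1+w)/w$. The choice $w=1/\tau$ gives the lower bound. For the upper bound, put $w_0=1/(\sigma\ln\sigma)$. For large $\sigma$, the terms with $w\le w_0$ are negative because $h(w)\le\sigma wu_w$. By concavity, the other terms are at most $h(w_0)/w_0\sim\tau\sqrt{2\ln\tau}$. $\square$

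### 4.2 The scale of the curve

The factor $\sqrt{2/\pi}$ in Lemma 7 came from rounding Gaussian increments to signs. On suitable patterns no adversary can avoid this loss.

**Theorem 11.** *The limits of $\tau/\sigma$ along sequences of patterns with $\omega/\sigma\to0$ are exactly the numbers in $[\sqrt{2/\pi},\,1]$.*

*Proof.* We use two operations on patterns.

*Concatenation* places every round of one pattern before every round of another in the order $\prec$. It adds the values of $\tau^2$, because the two sums are orthogonal and can be chosen independently. It also adds the values of $\sigma^2$, because the new $\sigma$ is $\max_{0\le\alpha\le1}(\sqrt\alpha\,\sigma_1+\sqrt{1-\alpha}\,\sigma_2)$. The new backlog is the larger of the two.

*Covering* adds $a$ rounds at the start, with outcomes revealed only at the very end. These rounds are incomparable with all others, so the new value of $\sigma$ is $\sigma+a$. Every fair sum on the old rounds has $\mathbb E|Y|=2\mathbb EY_+\le2h(1/2)$. So the new value of $\tau^2$ is at most

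$$\tau^2+4a\,h(1/2)+a^2. \tag{8}$$

Let $\rho_*$ be the infimum of $\tau/\sigma$ over all patterns. Take a pattern with ratio $\rho$ and concatenate $M$ copies of it. Cover the result with $\lfloor\theta\sqrt M\sigma\rfloor$ rounds, where $\theta>0$. Let $M\to\infty$. Theorem 9 applies to the concatenation, and (8) gives

$$\rho_*^2(1+\theta)^2\le\rho^2+2\sqrt{2/\pi}\,\theta\rho+\theta^2 .$$

Let $\rho\to\rho_*$, subtract $\rho_*^2$, divide by $\theta$, and let $\theta\to0$. This yields $\rho_*\le\sqrt{2/\pi}$, and Lemma 7 gives equality.

A single round has $\tau=\sigma=1$. Concatenating single rounds with copies of nearly extremal patterns therefore produces a dense set of ratios in $[\sqrt{2/\pi},1]$. Repeating any pattern preserves its ratio and drives $\omega/\sigma$ to zero. A diagonal choice completes the proof. $\square$

The first example of Section 3.2 is a concatenation of $m$ pieces, each consisting of $m^2$ undelayed rounds covered by $m$ rounds. Here (8) is asymptotically attained by putting independent signs on the undelayed rounds and the sign of their sum on the covering rounds. The frontier of that pattern is therefore asymptotically (1) at scale

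$$\sqrt{\big(2+2\sqrt{2/\pi}\big)T}\approx1.90\sqrt T.$$

## 5 Extension to more than two experts

Now let $K\ge2$ experts have losses $\ell_t^k\in[0,1]$, revealed according to the same pattern. The learner plays a distribution on the experts and suffers the average loss. For a probability vector $\boldsymbol w$, let $h_K(\boldsymbol w)$ be the least value of $\sum_kw_kr_k$ over realisable regret vectors. As in Lemma 2, binary losses suffice and $h_K$ determines the realisable set.

**Theorem 12.** *For every pattern, every $K\ge2$ and every $\boldsymbol w$,*

$$\tfrac18\sum_kh(w_k)\le h_K(\boldsymbol w)\le\sum_kh(w_k).$$

*In particular, the minimax regret lies between $\frac1{32}\Lambda(\sqrt{2\ln K})$ and $\Lambda(\sqrt{2\ln K})$.*

*Proof.* Let $\mathcal F_t$ be generated by $(\ell_s)_{s\prec t}$. The minimax theorem gives a law of $(\ell,J)$ with $J\sim\boldsymbol w$ and

$$h_K(\boldsymbol w)=\sum_t\mathbb E\Big[\min_k\mathbb E[\ell_t^k\mid\mathcal F_t]-\ell_t^J\Big].$$

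For each $k$, the sequence $\xi_t^k:=\mathbb E[\ell_t^k\mid\mathcal F_t]-\ell_t^k$ is fair. The right-hand side is at most $\sum_k\mathbb E[\mathbf 1\{J=k\}\sum_t\xi_t^k]$, so Lemma 3 gives the upper bound.

For the lower bound, let $\boldsymbol r$ be realisable and let $j$ minimise $r_j$. Give expert $j$ the constant loss $1/2$. For $k\ne j$, take independent pairs $(y^k,J^k)$ attaining $h(w_k)$ in Lemma 3, and set $\ell_t^k=(1-y_t^k)/2$. Every learner has expected loss $T/2$.

Choose $J$ uniformly among the experts with $J^k=1$, and put $J=j$ if there are none. Given $y^k$ and $J^k=1$, the expected number of other such experts is at most 1. By Jensen's inequality, $k$ is then chosen with probability at least $1/2$, and this probability does not depend on $y^k$. Hence

$$\mathbb ER^J\ge\tfrac14\sum_{k\ne j}h(w_k).$$

Also $\mathbb P(J=k)\le w_k$ for $k\ne j$, so $\mathbb ER^J\le\mathbb E\,r_J\le\sum_kw_kr_k$ by the choice of $j$. Finally, symmetry and concavity give $h(w_j)=h(1-w_j)\le\sum_{k\ne j}h(w_k)$. This proves the lower bound.

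By symmetry, the minimax regret is the value of $h_K$ at the uniform vector. Theorem 5 gives the last claim. $\square$

## 6 Conclusion

We studied unequal regret guarantees under arbitrary known delays. One concave program determines the frontier within a constant factor. Koolen's curve remains the exact limiting shape precisely when the backlog is negligible compared to the minimax regret. Its scale $\tau$ lies between $\sqrt{2/\pi}\,\sigma$ and $\sigma$, and both constants are optimal.

We do not know whether $\tau$ can be computed efficiently, and we have not optimised the factors 4 and 32. We also leave open how much of the frontier remains available when the delays are discovered only as outcomes arrive.
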